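\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\bar{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vm}{v^{\mathrm m}}

\title{The average cost of stochastic predictive control\\ with backup initial conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard rule in stochastic predictive control restarts the prediction from the measured state if this is feasible and does not increase the predicted cost. Otherwise it falls back on the previous prediction. Pan, Ou and Faulwasser state that this rule keeps the closed-loop average cost at or below $\alpha$, the cost of the unconstrained regulator. We show that this is false and determine what the rule does guarantee. We consider LTI systems with i.i.d.\ zero-mean disturbances, exact predictions, affine policies and the Riccati terminal cost. Suppose that the optimal values for horizon $N$ stay below $(N+\rho)\alpha$. For large $\rho$, the worst-case average cost is of order $\alpha\rho$ over disturbances of finite variance, and of order $\alpha\log\rho$ over Gaussian disturbances. In the Gaussian lower bound, the state dimension and the constraint tightening grow with $\rho$. If the feedback gain is fixed instead of optimized, the average cost is at most $4\alpha$ for every finite-variance law. Conditioning the cost comparison on past disturbances restores the bound $\alpha$.
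\end{abstract}

\section{Introduction}
The fundamental lemma of Willems et al.~\cite{Willems} allows a predictive controller to use recorded trajectories in place of a model. Pan, Ou and Faulwasser extended it to stochastic LTI systems by means of Polynomial Chaos Expansions (PCE)~\cite{PanLemma}. In~\cite{Pan} they use this extension to design a controller for disturbances that may be unbounded and non-Gaussian.

Such disturbances can make the Optimal Control Problem (OCP) infeasible at the measured state. The remedy in~\cite{Pan} goes back to Farina et al.~\cite{Farina13,Farina15}. The controller holds its last prediction of the current state, a random variable, as a backup initial condition. It \emph{resets} to the measured state only if the resulting OCP is feasible and its value does not exceed that of the shifted previous solution. We call this rule the \emph{cost test}. Its purpose is a performance guarantee. According to \cite[Theorem~1(iii)]{Pan}, the closed-loop average cost $J_\infty$ is at most the average cost $\alpha$ of the Linear-Quadratic Regulator (LQR).

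Other schemes obtain performance bounds in different ways. Hewing and Zeilinger~\cite{Hewing18} fix the feedback gain and reset whenever this is feasible; their bound involves a Lipschitz constant of the optimal cost. Indirect feedback~\cite{Hewing20,Schiessl} and interpolated initial states~\cite{Koehler} evaluate the objective conditionally on the measurement, and so does the output-feedback sequel~\cite{PanOutput} of~\cite{Pan}. Bartos et al.~\cite{Bartos} condition the constraints as well, and point out that backup schemes with optimized feedback lack closed-loop guarantees for the chance constraints. None of these results covers the cost test. To our knowledge, its average cost bound has not been refuted, and its worst-case performance has not been determined.

This paper settles both points. The cost test bounds the average of the \emph{predicted} stage costs. However, whether a prediction stays in use depends on the very disturbances over which it averages, so the realized cost is subject to a selection bias. We determine the size of this bias in terms of $\rho$, where $(N+\rho)\alpha$ bounds the optimal values along the closed loop. Table~\ref{tab} summarizes the results. In particular, no constant multiple of $\alpha$ bounds the average cost of the scheme in~\cite{Pan}. The upper bound $1+\rho$ makes no use of the cost test, so in the worst case over finite-variance laws the test gains almost nothing. The last row is a simple repair, which transfers the conditional objective of \cite{Hewing20,PanOutput} to the test.

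\begin{table}[h]
\caption{Worst case of $J_\infty/\alpha$ in the setting of Section~\ref{sec:pre}, with tightening factor $\sigma$.}
\label{tab}
\centering
\begin{tabular}{lllll}
\toprule
Test & Feedback & Disturbances & Lower bound & Upper bound\\
\midrule
cost test & optimized & finite variance & $1+\frac{\sigma^2}{1+\sigma^2}(\rho-1)$ \ ($\sigma\ge1$, $\rho>2$) & $1+\rho$\\
cost test & optimized & Gaussian & $c\ln\rho$ \ (large $\rho$; dimension and $\sigma$ grow) & $7+4\ln\rho$\\
cost test & fixed & finite variance & greater than $1$ & $4$\\
conditional test & optimized & finite variance & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} recalls the control scheme. Section~\ref{sec:main} contains the bounds and the repair. Section~\ref{sec:ex} gives two counterexamples within the hypotheses of~\cite{Pan}, and Section~\ref{sec:con} concludes.

\subsubsection*{Notation}
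We write $\|x\|_Q^2\doteq x^\top Qx$ and $t_+\doteq\max\{t,0\}$.\footnote{The notation section of~\cite{Pan} includes a factor $\frac12$ in $\|x\|_Q^2$, whereas the proof of its Theorem~1 uses $\E\|W\|_P^2=\tr(P\Sigma_W)$. We follow the proof. The counterexample of Section~\ref{sec:seven} applies under either convention.} The standard deviation is $\sd(\cdot)$, and $\one_{\mathcal A}$ is the indicator of an event $\mathcal A$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\section{Preliminaries}\label{sec:pre}
This section fixes the setting and records what the cost test says about predicted costs.

\subsection{Stochastic LTI systems}
Consider
\begin{equation}\label{eq:sys}
X_{k+1}=AX_k+BU_k+W_k,\qquad X_0=x_0,
\end{equation}
where the $W_k$ are i.i.d.\ with mean zero and covariance $\Sigma_W$. Let $\F_k$ be generated by $W_0,\dots,W_{k-1}$. The stage cost is $\ell(x,u)\doteq\|x\|_Q^2+\|u\|_R^2$, and
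\[
J_\infty\doteq\limsup_{M\to\infty}\frac1M\sum_{k<M}\E\,\ell(X_k,U_k).
\]

\begin{assumption}[System and cost]\label{ass:sys}
The pair $(A,B)$ is stabilizable, $Q\succeq0$, $(A,Q)$ is detectable and $R\succ0$. States and past disturbances are available to the controller, and its predictions are exact.
\end{assumption}

Let $P\succeq0$ be the stabilizing solution of the Riccati equation and $K$ the LQR gain. Put $A_K\doteq A+BK$, $\Lambda\doteq R+B^\top PB$ and $\alpha\doteq\tr(P\Sigma_W)$, and suppose that $\alpha>0$. Let $\Gamma$ solve $\Gamma=A_K\Gamma A_K^\top+\Sigma_W$. Completing squares gives
\begin{equation}\label{eq:square}
\ell(x,u)+\E\|Ax+Bu+W_k\|_P^2=\|x\|_P^2+\alpha+\|u-Kx\|_\Lambda^2 .
\end{equation}
With $\nu_k\doteq U_k-KX_k$, every adapted square-integrable input thus satisfies
\begin{equation}\label{eq:sum}
\sum_{k<M}\E\,\ell(X_k,U_k)=M\alpha+\|x_0\|_P^2-\E\|X_M\|_P^2+\sum_{k<M}\E\|\nu_k\|_\Lambda^2 .
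\end{equation}
We call $\|\nu_k\|_\Lambda^2$ the \emph{excess} at time $k$.

\subsection{Stochastic OCP with terminal constraints}
Let $\tau\le k$ be the time of the last reset. The initial condition $\bar X_k$ of the OCP is an affine function of $W_\tau,\dots,W_{k-1}$. The input $U_{i|k}$ is a freely chosen affine function of $W_\tau,\dots,W_{i-1}$. The \emph{predicted expectation} $\Ep$ averages over all these disturbances, including those already realized. Standard deviations and covariances in the OCP refer to $\Ep$. The OCP is
\begin{subequations}\label{eq:ocp}
\begin{align}
\min\quad&\Ep\Big[\sum_{i=k}^{k+N-1}\ell(X_{i|k},U_{i|k})+\|X_{k+N|k}\|_P^2\Big]\\
\text{s.t.}\quad&X_{i+1|k}=AX_{i|k}+BU_{i|k}+W_i,\qquad X_{k|k}=\bar X_k,\\
&\Ep Z^j_{i|k}\pm\sigma\sd(Z^j_{i|k})\in\mathbb I_j,\qquad k\le i<k+N,\label{eq:cc}\\
&\Ep X_{k+N|k}\in\Xf,\qquad \operatorname{Cov}(X_{k+N|k})\preceq\Gamma .\label{eq:term}
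\end{align}
\end{subequations}
Here the $Z^j$ are finitely many linear functionals of the state or the input, the $\mathbb I_j$ are closed intervals, and $\sigma>0$. For risk $\varepsilon$, the distribution-free choice in~\cite{Pan} is $\sigma^2=(2-\varepsilon)/\varepsilon$. We call a feasible point a \emph{plan}. In the \emph{fixed-gain variant}, each $U_{i|k}-KX_{i|k}$ must be constant as a function of the disturbances.

\begin{assumption}[Terminal set]\label{ass:term}
The set $\Xf$ is closed and convex, has $0$ in its interior, and satisfies $A_K\Xf\subseteq\Xf$. If $X$ satisfies \eqref{eq:term}, then $(X,KX)$ satisfies \eqref{eq:cc}.
\end{assumption}

Assumptions~\ref{ass:sys} and~\ref{ass:term} hold throughout. By \eqref{eq:square}, the objective equals $N\alpha$ plus the \emph{reduced value}
\begin{equation}\label{eq:red}
\Ep\|\bar X_k\|_P^2+\sum_{i=k}^{k+N-1}\Ep\|U_{i|k}-KX_{i|k}\|_\Lambda^2 .
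\end{equation}
A feasible OCP has a unique optimal plan, by strict convexity. For $\bar X_k=x$ we write its reduced value as $\vm(x)=\|x\|_P^2+e(x)$. Thus $e(x)\ge0$ is the planned excess. We set $e(x)=\infty$ if the OCP is infeasible.

\begin{remark}[Relation to the data-driven OCP]
Take the PCE basis formed by the orthonormalized disturbance components. With exact and persistently exciting data, the Hankel-matrix OCP of~\cite{Pan} is then \eqref{eq:ocp} with box constraints; see \cite{PanLemma,Pan}. The covariance inequality is read entrywise in~\cite{Pan}. The two readings give the same optimal plans in all our examples. Assumption~\ref{ass:sys} is slightly weaker than the hypotheses of~\cite{Pan}, which include controllability and $P\succ0$. We return to this in Section~\ref{sec:ex}.
\end{remark}

\subsection{Selection of the initial condition}
Let $e(x_0)<\infty$ and count $k=0$ as a reset. For $k\ge1$, Algorithm~1 of~\cite{Pan} proceeds as follows.
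\begin{enumerate}
\item Shift the previous plan by one step and append the feedback $K$. Let $\tilde v_k$ be its reduced value.
\item If $\vm(X_k)\le\tilde v_k$, reset: put $\tau=k$ and use the measured state as $\bar X_k$. Otherwise use the backup $\bar X_k=X_{k|k-1}$.
\item Solve \eqref{eq:ocp} and apply $U_{k|k}$, evaluated at the realized disturbances.
\end{enumerate}
Let $v_k$ be the reduced value in step~3, and let $\bar\ell_k\doteq\Ep\,\ell(\bar X_k,U_{k|k})$ be the predicted stage cost.

A \emph{cycle} lasts from a reset time $\tau$ to the next one, $\tau+T$, where $T=T_\tau\le\infty$. Sums $\sum_{\tau<M}$ run over reset times. They have at most $M$ terms, and
\begin{equation}\label{eq:cover}
\sum_{\tau<M}T_\tau\ge M .
\end{equation}
The \emph{free run} $(\hat X_i,\hat U_i)_{i\ge0}$ is the trajectory from time $\tau$ on if all later resets are suppressed. It agrees with the closed loop for $i<T$. The backup OCP ignores realized disturbances. Hence, given $\F_\tau$, the free run is affine in $W_\tau,W_{\tau+1},\dots$, and its reduced values $\hat v_i$ are deterministic. Put
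\[
\hat\ell_i\doteq\Ep\,\ell(\hat X_i,\hat U_i),\qquad \pi_i\doteq\Ep\|\hat X_i\|_P^2,\qquad e_i\doteq\Ep\|\hat U_i-K\hat X_i\|_\Lambda^2 .
\]

\begin{lemma}[Predicted costs]\label{lem:pred}
The scheme is recursively feasible, also in the fixed-gain variant, and
\begin{equation}\label{eq:ledger}
v_{k+1}\le\tilde v_{k+1}=v_k-\bar\ell_k+\alpha,\qquad \sum_{k<M}\bar\ell_k\le v_0+M\alpha .
\end{equation}
Along every free run,
\begin{equation}\label{eq:budget}
\pi_i+\sum_{j\ge i}e_j\le\hat v_i .
\end{equation}
\end{lemma}
\begin{proof}
The shifted plan is feasible for the backup OCP by Assumption~\ref{ass:term} and the equation for $\Gamma$. The appended step has no excess, so \eqref{eq:square} and \eqref{eq:red} give the formula for $\tilde v_{k+1}$. Both outcomes of the test yield $v_{k+1}\le\tilde v_{k+1}$. Summing and using $v_M\ge0$ proves \eqref{eq:ledger}. Along a free run the same argument gives $0\le\hat v_{i+1}-\pi_{i+1}\le\hat v_i-\pi_i-e_i$, which implies \eqref{eq:budget}.
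\end{proof}

Inequality \eqref{eq:ledger} is the argument of \cite{Farina13,Pan}. The proof in~\cite{Pan} then replaces $\E\bar\ell_k$ by $\E\,\ell(X_k,U_k)$. Step $i$ of a cycle contributes $\hat\ell_i\,\prob[T>i\,|\,\F_\tau]$ to the former and $\E[\ell(\hat X_i,\hat U_i)\one_{T>i}\,|\,\F_\tau]$ to the latter. These two quantities differ in general.

\section{Closed-Loop Average Cost}\label{sec:main}
We first bound the realized cost from above. We then show when the bound $\alpha$ fails and by how much, and finally repair the test.

\begin{assumption}[Bounded optimal values]\label{ass:bound}
There is a constant $\rho\ge1$ such that $v_k\le\rho\alpha$ almost surely for all $k$.
\end{assumption}

This holds whenever \eqref{eq:cc} confines all state and input components to bounded intervals, because the objective is then bounded over all plans.

\subsection{Upper bounds}
The selection bias is governed by the modulus
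\[
\Psi(\theta)\doteq\sup\E[Y^2\chi],\qquad 0\le\theta\le1 .
\]
The supremum runs over scalar affine functions $Y$ of finitely many disturbances with $\E Y^2=1$, and over random variables $0\le\chi\le1$ with $\E\chi\le\theta$. The function $\Psi$ is nondecreasing. Rescaling $\chi$ shows that $\Psi(\theta)/\theta$ is nonincreasing.

\begin{theorem}[Guarantees of the cost test]\label{thm:upper}\leavevmode
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:bound}, $J_\infty\le(1+\rho)\alpha$. This also holds for any other adapted rule that resets only at feasible states.
\item[(ii)] Under Assumption~\ref{ass:bound}, $J_\infty\le\big(1+2\rho\Psi(1/\rho)\big)\alpha$. For Gaussian disturbances, $J_\infty\le(7+4\ln\rho)\alpha$.
\item[(iii)] In the fixed-gain variant, $J_\infty\le4\alpha$, without Assumption~\ref{ass:bound}.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:budget}, the expected excess of a cycle is at most $\rho\alpha$, whatever ends the cycle. Hence
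\begin{equation}\label{eq:excess}
\sum_{k<M}\E\|\nu_k\|_\Lambda^2\le M\rho\alpha ,
\end{equation}
and \eqref{eq:sum} applies.

(ii) Let $\theta=1/\rho$. Fix $M$ and a cycle with $\tau<M$, and condition on $\F_\tau$. Put $T'=\min\{T,M-\tau\}$ and $p_i=\prob[T'>i]$. Let $i^\star$ be the first index with $p_{i^\star}<\theta$. The stage cost of the free run is a sum of squares of affine functions. For $i<i^\star$ we therefore have
\[
\E\big[\ell(\hat X_i,\hat U_i)\one_{T'>i}\big]\le\hat\ell_i\,\Psi(p_i)\le\frac{\Psi(\theta)}{\theta}\,\hat\ell_i\,p_i .
\]
For $i\ge i^\star$ we use \eqref{eq:square}. The event $\{T'>i\}$ is independent of $W_{\tau+i}$, and the terms $\|\hat X_i\|_P^2$ telescope. Thus
\begin{align*}
\sum_{i\ge i^\star}\E\big[\ell(\hat X_i,\hat U_i)\one_{T'>i}\big]
&\le\alpha\,\E T'+\E\Big[\Big(\|\hat X_{i^\star}\|_P^2+\sum_{i\ge i^\star}\|\hat U_i-K\hat X_i\|_\Lambda^2\Big)\one_{T'>i^\star}\Big]\\
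&\le\alpha\,\E T'+\Psi(\theta)\rho\alpha .
\end{align*}
The last step is trivial if $p_{i^\star}=0$. Otherwise the closed loop attains the value $\hat v_{i^\star}$ with positive probability, so $\hat v_{i^\star}\le\rho\alpha$ and \eqref{eq:budget} applies. Summing over cycles and taking expectations gives
\[
\sum_{k<M}\E\,\ell(X_k,U_k)\le\frac{\Psi(\theta)}{\theta}\,\E\sum_{k<M}\bar\ell_k+M\alpha+M\Psi(\theta)\rho\alpha .
\]
The first claim now follows from \eqref{eq:ledger}.

In the Gaussian case $Y=b_0+b_1G$ with $G$ standard normal and $b_0^2+b_1^2=1$, so $Y^2\le1+G^2$. Since $\prob[G^2>t]\le \exp(-t/2)$,
\[
\E[Y^2\chi]\le\theta(1+t)+\E(G^2-t)_+\le\theta(1+t)+2\exp(-t/2).
\]
The choice $t=2\ln\rho$ gives $\rho\Psi(1/\rho)\le3+2\ln\rho$.

(iii) Let $\bar x_k=\Ep\bar X_k$, $\bar u_k=\Ep U_{k|k}$ and $\Delta_k=X_k-\bar x_k$. Then $U_k=\bar u_k+K\Delta_k$. The next error $\Delta_{k+1}$ is zero after a reset and equals $A_K\Delta_k+W_k$ otherwise. In both cases $\|\Delta_{k+1}\|_P\le\|A_K\Delta_k+W_k\|_P$. By \eqref{eq:square} and $\Delta_0=0$,
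\[
\sum_{k<M}\E\,\ell(\Delta_k,K\Delta_k)\le M\alpha .
\]
Jensen's inequality and \eqref{eq:ledger} give $\sum_{k<M}\ell(\bar x_k,\bar u_k)\le v_0+M\alpha$. By Minkowski's inequality, the expected total cost is at most $(\sqrt{M\alpha}+\sqrt{v_0+M\alpha})^2$.
\end{proof}

\subsection{When the bound $\alpha$ fails}
The next result shows that failure needs no special structure. It suffices that the constraints change the input at one state of moderate cost.

\begin{proposition}[Failure and validity]\label{prop:fail}
Let Assumption~\ref{ass:bound} hold, let $P\succ0$, and let $W_k$ have a continuous, everywhere positive density. The gain may be optimized or fixed.
\begin{itemize}
\item[(i)] Suppose that an interior point $x$ of $\{e<\infty\}$ has $\vm(x)<\tr(P\Gamma)$, and that its optimal first input differs from $Kx$. Then $J_\infty>\alpha$.
\item[(ii)] Suppose that $A_K^\top PA_K\preceq\lambda P$ with $\lambda<1$, and that $e(x)\in\{0,\infty\}$ whenever $\|x\|_P^2\le\alpha/(1-\lambda)$. Then $J_\infty=\alpha$.
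\end{itemize}
\end{proposition}
\begin{proof}
Since $A_K$ is Schur stable, \eqref{eq:excess} implies $\sum_{k\le M}\E\|X_k\|^2=O(M)$. Hence $\E\|X_M\|_P^2$ is bounded along a subsequence. Moreover, some fixed ball contains the state at least half of the time in expectation.

Let $\mathbb O_0\subset\Xf$ be a neighbourhood of $0$ on which $\|x\|_P^2<\alpha$. There $e=0$. We always have $\tilde v_k\ge\alpha$, so each visit to $\mathbb O_0$ is a reset. The free run that follows is the LQR loop. Its thresholds are smaller than $\alpha+\tr(P\Gamma)$ and converge to $\tr(P\Gamma)$, uniformly on $\mathbb O_0$.

(i) The convex function $\vm$ is continuous near $x$, and hence so is the unique minimizer. Choose a neighbourhood $\mathbb O$ of $x$ on which the first excess is bounded away from zero and $\sup\vm<\tr(P\Gamma)$. Choose $i_0$ such that the LQR threshold at step $i_0$ exceeds this supremum.

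Starting in the ball, consider the following event. The next state lies in $\mathbb O_0$, the following $i_0-1$ states have $\|\cdot\|_P^2>\alpha+\tr(P\Gamma)$, and the state after those lies in $\mathbb O$. Its probability is bounded away from zero, and it ends with a reset in $\mathbb O$. The expected total excess therefore grows at least linearly, and \eqref{eq:sum} gives $J_\infty>\alpha$.

(ii) By Fatou's lemma, $\liminf\|X_k\|<\infty$ almost surely. The conditional Borel--Cantelli lemma then shows that the first visit $\tau^\star$ to $\mathbb O_0$ is almost surely finite. From then on, induction gives zero planned excess and $\tilde v_{k+1}\le\lambda v_k+\alpha\le\alpha/(1-\lambda)$. The expected excess up to time $M$ is thus at most $\rho\alpha\,\E\min\{\tau^\star,M\}=o(M)$, and \eqref{eq:sum} applies.
\end{proof}

\subsection{A plant with an explicit solution}\label{sec:plant}
Both lower bounds use one family of plants. At a typical reset, the controller plans an expensive reaction to the next $m$ disturbances. The reaction takes place only if no reset occurs in the meantime, and this selects the outcomes for which it is most expensive.

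Fix integers $m,n\ge1$, numbers $\sigma\ge1$, $\kappa>1$ and $\bar e>0$, and weights $h_0,\dots,h_{m-1}\ge0$ with $\sum_l h_l^2=1$. Let $a=\sqrt{1-1/\kappa}$. The disturbance has independent components $w_k,y_k^1,\dots,y_k^n$ with mean zero and variance one. The $y_k^j$ are identically distributed.

The first state is the integrator $s_{k+1}=s_k+u_k^0+w_k$, with stage cost $(1-a)s^2+\frac{a}{1-a}(u^0)^2$. The remaining states form shift registers. At time $k$ they store
\[
w_{k-1},\dots,w_{k-m-1},\qquad y^j_{k-1},\dots,y^j_{k-m-2},\qquad u^j_{k-1}\qquad(j=1,\dots,n).
\]
They carry no cost, and each input $u^j$ with $j\ge1$ has weight $r$. With $\varphi(y)\doteq(|y|-\frac12)_+^2$, we choose $r$ such that
\[
r\,n\,\E\varphi(y_0^1)=\bar e\,\sigma^2(1+\sigma^2).
\]
The Riccati equation gives $\|x\|_P^2=s^2$ and $\alpha=1$. The LQR is $u^0=-(1-a)s$ and $u^j=0$ for $j\ge1$.

The constraints \eqref{eq:cc} apply to every stored disturbance value, with interval $[-3\sigma,3\sigma]$. They also apply to the state functionals
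\begin{equation}\label{eq:z}
z^j_{k+1}=u^j_k+\sigma^{-1}y^j_{k-m-1}+\zeta_k,\qquad \zeta_k\doteq\sum_{l=0}^{m-1}h_l\,w_{k-m+l},
\end{equation}
with interval $[-b,b]$, where $b=\sigma+1/(2\sigma)$. The horizon is $N=m+2$.

Under the stationary LQR loop, $\sigma\sd(z^j)=\sqrt{1+\sigma^2}<b$. Assumption~\ref{ass:term} therefore holds if $\Xf$ leaves $s$ free and restricts all register entries to a small interval $[-\gamma,\gamma]$.

Call the state at time $\tau$ \emph{regular} if its OCP is feasible, $|y^j_{\tau-1}|\le\sigma$ for all $j$, and zero inputs satisfy the constraints on $z^j_{\tau+1},\dots,z^j_{\tau+m}$. For a reset at $\tau$, put
\[
t_i\doteq\Ep\,s_{\tau+i}^2=a^{2i}s_\tau^2+\kappa(1-a^{2i}).
\]

\begin{lemma}[Explicit solution]\label{lem:plant}
A measured state is feasible if and only if its stored disturbances lie in $[-3\sigma,3\sigma]$ and all $|z^j|\le b$. The closed loop satisfies $s_{k+1}=as_k+w_k$. Within a cycle starting at $\tau$, the following holds.
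\begin{itemize}
\item[(i)] For $i>m$, the free run has $u^j_{\tau+i}=0$ for $j\ge1$, and the threshold is $\tilde v_{\tau+i}=t_i$.
\item[(ii)] If $X_\tau$ is regular, then $u^j_{\tau+i}=0$ also for $i<m$, and
\begin{equation}\label{eq:e}
e(X_\tau)=\bar e\,\frac{\sum_j\varphi(y^j_{\tau-1})}{n\,\E\varphi(y_0^1)},\qquad \tilde v_{\tau+i}=t_i+e(X_\tau)\quad(1\le i\le m).
\end{equation}
The formula for $e$ holds at every regular state. On the event $T>m$,
\begin{equation}\label{eq:spend}
\|\nu_{\tau+m}\|_\Lambda^2\ge e(X_\tau)\,\frac{(\sigma|\zeta_{\tau+m}|-1)_+^2}{1+\sigma^2}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
The stated conditions are necessary for feasibility. Suppose that they hold, and omit \eqref{eq:term} for the moment. By \eqref{eq:red}, $u^0$ follows the LQR. Each $u^j_k$ affects only $z^j_{k+1}$. The OCP thus splits into the problems of minimizing $\Ep(u^j_k)^2$ under one constraint. Each is feasible, since $u_k^j$ can cancel the other terms in \eqref{eq:z}. Solving the backup OCP later in the cycle leaves these problems unchanged.

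For $k>\tau+m$, all disturbances in \eqref{eq:z} are unknown at time $\tau$, so $u_k^j=0$ is feasible. Hence the terminal register entries have mean zero, and the terminal covariance is that of the LQR loop started from a known state. So \eqref{eq:term} holds. The covariance bound also holds entrywise, because $A_K$ and $\Sigma_W$ have nonnegative entries. This proves feasibility and, by \eqref{eq:red}, statement~(i).

At a regular state, only $k=\tau+m$ remains. Write $y=y^j_{\tau-1}$. Without input, $z^j_{k+1}$ has mean $y/\sigma$ and standard deviation one. It violates its constraint by $g=(|y|-\frac12)_+/\sigma$. Every feasible input satisfies $|\Ep u|+\sigma\sd(u)\ge g$, so $\Ep u^2\ge g^2/(1+\sigma^2)$ by the Cauchy--Schwarz inequality. Equality holds for
\[
u=-\frac{g}{1+\sigma^2}\,\big(\sign y+\sigma\zeta_{\tau+m}\big),
\]
which is feasible since $|y|\le\sigma$. Multiplying by $r$ and summing over $j$ gives \eqref{eq:e} and \eqref{eq:spend}.
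\end{proof}

Since $\E s_k^2$ is bounded, \eqref{eq:sum} shows that $J_\infty$ equals one plus the average expected excess for these plants.

\subsection{Matching lower bounds}
\begin{theorem}[Disturbances of finite variance]\label{thm:L2}
Let $\sigma\ge1$ and $\rho>2$. Consider the instances with seven states, horizon $N=3$ and finitely supported disturbances that satisfy Assumption~\ref{ass:bound} with this $\rho$. Over these instances,
\[
\sup\frac{J_\infty}{\alpha}\ge1+\frac{\sigma^2}{1+\sigma^2}\,(\rho-1).
\]
\end{theorem}
\begin{proof}
Take $m=n=1$. For small $\delta\in(0,\frac14)$, put $\kappa=\rho-1-\delta>1$ and $\bar e=\kappa-\delta$. Let $y_k=\pm1$ with equal probability. Let $w_k$ equal $w^+=\sqrt{(1-p)/p}$ with probability $p$, and $w^-=-\sqrt{p/(1-p)}$ otherwise. We let $p\to0$ with all other parameters fixed.

For small $p$ we have $w^+>3\sigma$ and $1/\sigma+|w^-|<b$. A state that stores $w^+$ is therefore infeasible. Every feasible state with stored values $w^-$ and $\pm1$ is regular and has $e=\bar e$. Start from such a state with $s_0=0$. We show by induction that $s_\tau^2\le2\delta$ at all resets.

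\emph{Case $w_\tau=w^-$.} The next state is regular. For small $p$, $|s_{\tau+1}|\le a\sqrt{2\delta}+|w^-|\le\sqrt{2\delta}$. Hence $s_{\tau+1}^2+\bar e<\frac12+\bar e$, whereas the threshold is $t_1+\bar e\ge1+\bar e$. Thus $T=1$.

\emph{Case $w_\tau=w^+$.} The next state is infeasible, so $T>1$. By \eqref{eq:spend}, the cycle has excess at least $\bar e(\sigma w^+-1)^2/(1+\sigma^2)$. The next reset requires $s^2\le t_i-\bar e\le\delta$, which completes the induction.

To bound the length of this cycle, note that $|s_k|\le w^+/(1-a)$ at all times. Hence there is an $L=O(\ln(1/p))$ with the following property. After any $L$ consecutive values $w^-$ within the cycle, the state is regular, $s^2\le\delta/4$ and $t_i\ge\kappa-\delta/4$. The test then succeeds with margin $\delta/2$. The mean waiting time for such a string is at most $L(1-p)^{-L}$.

In both cases $v_k\le\max\{1+2\delta+\bar e,\kappa\}=\rho$. Given $\F_\tau$, each cycle has expected length at most $1+pL(1-p)^{-L}$ and expected excess at least $p\bar e(\sigma w^+-1)^2/(1+\sigma^2)$. This excess is incurred at time $\tau+1$. By \eqref{eq:cover},
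\[
J_\infty\ge1+\frac{p\,\bar e\,(\sigma w^+-1)^2}{(1+\sigma^2)\big(1+pL(1-p)^{-L}\big)}\ \longrightarrow\ 1+\frac{\sigma^2\bar e}{1+\sigma^2}\qquad(p\to0).
\]
Finally, let $\delta\to0$.
\end{proof}

For $\sigma^2=(2-\varepsilon)/\varepsilon$, the factor $\sigma^2/(1+\sigma^2)$ equals $1-\varepsilon/2$. At $\varepsilon=0.1$, the cost test thus asymptotically allows at least $95\,\%$ of the bound that holds without it.

Gaussian disturbances have no rare jumps that carry their variance. In the next proof the bias comes from a different source. The test keeps the backup while a random walk stays above a barrier. Such a walk is pushed away from the barrier on every time scale, and a single linear statistic adds up these displacements.

\begin{theorem}[Gaussian disturbances]\label{thm:gauss}
For every sufficiently large $\rho$ there is an instance with Gaussian disturbances that satisfies Assumption~\ref{ass:bound} with this $\rho$ and has $J_\infty\ge c\,\alpha\ln\rho$. Its state dimension, horizon and tightening factor $\sigma$ are bounded by polynomials in $\rho$.
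\end{theorem}
\begin{proof}
Let all disturbance components be standard normal and $x_0=0$. For large $m$, put
\[
\kappa=m^3,\qquad \bar e=\kappa/2,\qquad \sigma=m^2,\qquad n=m^{40},\qquad \delta=m^{-10}.
\]
For a reset at $\tau$, write $s_{\tau+i}=\mu_i+Y_i$, where $\mu_i=a^is_\tau$ and $Y_i=\sum_{l<i}a^{i-1-l}w_{\tau+l}$. Then $t_i=\mu_i^2+d_i$ with $d_i=\E Y_i^2$. Since $a^{2m}\ge\frac12$, we have $i/2\le d_i\le i$ for $i\le m$.

Choose the weights $h_l$ such that $\zeta_{\tau+m}$ is the normalization of $\sum_{i=1}^m i^{-3/2}Y_i$. Let $H=\sum_{i\le m}1/i$. The variance of this sum is at most
\begin{equation}\label{eq:var}
\sum_{i,j\le m}\frac{\min\{i,j\}}{(ij)^{3/2}}\le2\sum_{j\le m}j^{-3/2}\sum_{i\le j}i^{-1/2}\le4H .
\end{equation}
The coefficient of $w_\tau$ in the sum is at least one, so $h_0^2\ge1/(4H)$.

\emph{Step 1: Optimal values.} At a feasible state, cancelling $z^j_{\tau+1},\dots,z^j_{\tau+m+1}$ for all $j$ is a feasible plan. Its excess is at most $rn(m+1)\,C\sigma^2m\le Cm^{17}\doteq e_{\max}$. The planned excess does not increase within a cycle. Therefore $\bar\ell_k\ge\Ep s_k^2/\kappa\ge(v_k-e_{\max})/\kappa$. Induction with \eqref{eq:ledger} gives $v_k\le\kappa+e_{\max}\le m^{18}$.

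\emph{Step 2: An idealized test.} Condition on $\F_\tau$. By symmetry we may assume $s_\tau\ge0$. Define
\[
\mathcal S_\tau=\{s_{\tau+i}^2>t_i\ \text{for }1\le i\le m\},\qquad
\mathcal S_\tau^+=\{s_{\tau+i}>\sqrt{t_i}\ \text{for }1\le i\le m\}.
\]
We claim that, uniformly in $s_\tau$,
\begin{equation}\label{eq:three}
\prob[\mathcal S_\tau]\ge\frac{c}{m^2},\qquad \prob[\mathcal S_\tau^+]\ge c\,\prob[\mathcal S_\tau],\qquad \E[\zeta_{\tau+m}\,|\,\mathcal S_\tau^+]\ge c\sqrt H .
\end{equation}

For the first bound, note that $\Xi_i=a^{-2i}(s_{\tau+i}^2-t_i)$ is a martingale. Stopping it at the first $i\ge1$ with $\Xi_i\le0$ gives $\E[\Xi_m\one_{\mathcal S_\tau}]\ge\E(\Xi_1)_+$. The event $w_\tau\ge2$ shows that $\E(\Xi_1)_+\ge c(1+s_\tau)$. Moreover,
\[
\E\,\Xi_m^2=a^{-4m}(4\mu_m^2d_m+2d_m^2)\le16m^2(1+s_\tau)^2 .
\]
The Cauchy--Schwarz inequality now gives the first bound.

For the second, let $f$ be the standard normal density. The chain $|s_k|$ moves from $q$ to $q'$ with density $f(q'-aq)\,(1+\exp(-2aqq'))$. On $\mathcal S_\tau$, its $i$-th transition has $qq'\ge(i-1)/2$. Removing the second factor from every transition turns the integral for $\prob[\mathcal S_\tau]$ into that for $\prob[\mathcal S_\tau^+]$. Since $a\ge\frac12$,
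\[
\prob[\mathcal S_\tau]\le\prob[\mathcal S_\tau^+]\prod_{i\ge0}\big(1+\exp(-i/2)\big)\le C\,\prob[\mathcal S_\tau^+].
\]

For the third, we use the FKG inequality \cite{FKG,KarlinRinott}: if a density $F$ on $\mathbb R^m$ satisfies $F(y\vee y')F(y\wedge y')\ge F(y)F(y')$, then coordinatewise nondecreasing square-integrable functions are nonnegatively correlated. The density $\prod_j f(y_j-ay_{j-1})$ of $(Y_1,\dots,Y_m)$, where $y_0=0$, has this property. So does its restriction to $\{y_i>0\}$. The event $\mathcal S_\tau^+$ is increasing and is contained in $\{Y_i>0\}$. Therefore
\[
\E[Y_i\,|\,\mathcal S_\tau^+]\ge\E[Y_i\,|\,Y_i>0]\ge c\sqrt i .
\]
Multiplying by $i^{-3/2}$, summing and using \eqref{eq:var} completes the proof of \eqref{eq:three}.

\emph{Step 3: The actual test.} For $k\ge m+2$, let $\mathcal G_k$ be the event that
\begin{itemize}
\item all disturbance components at times $k-m-2,\dots,k-1$ have modulus at most $m$, and
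\item the expression for $e$ in \eqref{eq:e}, formed with $y^j_{k-1}$, is within $\delta$ of $\bar e$.
\end{itemize}
For $k<m+2$, let $\mathcal G_k$ be empty. Gaussian tails and Chebyshev's inequality give, for $k\ge m+2$,
\[
1-\prob[\mathcal G_k]\le(m+2)(n+1)\exp(-m^2/2)+\frac{C\kappa^2}{n\delta^2}\le\delta .
\]
On $\mathcal G_k$, the uncontrolled $z^j_{k+1},\dots,z^j_{k+m}$ have conditional means of modulus at most $2m^{3/2}$. Their conditional variances are at most $1-h_0^2$. Since $\sigma h_0^2/2\ge2m^{3/2}$, they satisfy their constraints. So $X_k$ is regular on $\mathcal G_k$ if it is feasible, and it is feasible if its stored inputs vanish.

Let $\mathcal B_\tau$ be the event that one of $\mathcal G_\tau,\dots,\mathcal G_{\tau+m}$ fails, or that $|s_{\tau+i}^2-t_i|\le2\delta$ for some $1\le i\le m$. By Lemma~\ref{lem:plant}(ii),
\begin{equation}\label{eq:agree}
\{T>m\}\setminus\mathcal B_\tau=\mathcal S_\tau\setminus\mathcal B_\tau .
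\end{equation}
Given $\F_\tau$, each event $|s_{\tau+i}^2-t_i|\le2\delta$ has probability at most $C\delta$, because $t_i\ge d_i\ge1$. Put $N_{\mathcal S}=\E\sum_{\tau<M}\one_{\mathcal S_\tau}$ and $N_{\mathcal B}=\E\sum_{\tau<M}\one_{\mathcal B_\tau}$. For large $M$,
\begin{equation}\label{eq:bad}
N_{\mathcal B}\le Cm\delta M .
\end{equation}

\emph{Step 4: Length of a cycle.} On $\{T>m\}$, consider the steps $i=m+j\kappa$ with $j\ge1$, again with $s_\tau\ge0$. Call such a step a success if $\mathcal G_{\tau+i}$ holds and $-\sqrt\kappa/4\le Y_i\le0$. Since $d_i\ge0.63\kappa$, a success implies
\[
s_{\tau+i}^2-t_i=2\mu_iY_i+Y_i^2-d_i\le\kappa/16-0.63\kappa\le-\bar e-\delta .
\]
By Lemma~\ref{lem:plant}(i), the cycle ends at the first success at the latest.

Let $\xi=Y_i^2/\kappa$ at the start of a block of $\kappa$ steps. At the end of the block its conditional mean is at most $0.37\xi+1$. If $\xi\le4$, the block ends in a success with probability at least an absolute constant $c_1>0$. Consider the quantity that equals $\xi+2/c_1$ before the first success and zero from then on. Until that success, it decreases by at least one per block in conditional mean. The expected number of blocks is hence at most $Y_m^2/\kappa+2/c_1$, and
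\[
\E[T\,|\,\F_\tau]\le2m+C\kappa\,\prob[T>m\,|\,\F_\tau]\le C\kappa\big(\prob[\mathcal S_\tau\,|\,\F_\tau]+\prob[\mathcal B_\tau\,|\,\F_\tau]\big).
\]
The last step uses \eqref{eq:agree}, the first bound in \eqref{eq:three}, and $\kappa=m^3$. Now \eqref{eq:cover} gives $M\le C\kappa(N_{\mathcal S}+N_{\mathcal B})$. With \eqref{eq:bad} we obtain $N_{\mathcal S}\ge cM/\kappa$.

\emph{Step 5: Excess.} Put $\Theta_\tau=(\bar e-\delta)(\sigma|\zeta_{\tau+m}|-1)_+^2/(1+\sigma^2)$. By \eqref{eq:spend} and \eqref{eq:agree}, the cycle incurs at time $\tau+m$ an excess of at least $\Theta_\tau(\one_{\mathcal S_\tau}-\one_{\mathcal B_\tau})$. Jensen's inequality on $\mathcal S_\tau^+$ and \eqref{eq:three} give
\[
\E[\Theta_\tau\one_{\mathcal S_\tau}\,|\,\F_\tau]\ge c\,\kappa H\,\prob[\mathcal S_\tau\,|\,\F_\tau].
\]
Also $\E[\Theta_\tau^2\,|\,\F_\tau]\le3\kappa^2$. The Cauchy--Schwarz inequality yields
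\[
\sum_{k<M+m}\E\|\nu_k\|_\Lambda^2\ge c\,\kappa HN_{\mathcal S}-\kappa\sqrt{3MN_{\mathcal B}}\ge\big(cH-Cm^{-3/2}\big)M .
\]
Thus $J_\infty\ge c\ln m$. By Step~1, the choice $m=\lfloor\rho^{1/18}\rfloor$ proves the theorem.
\end{proof}

\subsection{A conditional cost test}
The bias disappears if plans are compared given the available information, in the spirit of \cite{Hewing20,PanOutput}. For a plan at time $k$, define the \emph{conditional excess}
\[
D\doteq\E\Big[\sum_{i=k}^{k+N-1}\|U_{i|k}-KX_{i|k}\|_\Lambda^2\,\Big|\,\F_k\Big].
\]
It is computed from the PCE coefficients by inserting the realized values of the past basis functions. The scheme needs these values anyway to evaluate its input.

Let $\tilde D_k$ be the conditional excess of the shifted plan, and fix a budget $\beta\ge0$. The \emph{conditional test} resets if $e(X_k)\le\tilde D_k+\beta$. Otherwise it adopts the solution of the backup OCP if that solution has $D\le\tilde D_k+\beta$, and keeps the shifted plan if not. The OCPs are unchanged.

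\begin{proposition}[Average cost under the conditional test]\label{prop:fix}
With the conditional test the scheme is recursively feasible. For every disturbance law of finite variance and every $M$,
\[
\sum_{k<M}\E\,\ell(X_k,U_k)\le M(\alpha+\beta)+\vm(x_0).
\]
If $\beta=0$, the difference between $X_k$ and the LQR trajectory driven by the same disturbances tends to zero almost surely and in mean square.
\end{proposition}
\begin{proof}
The shift of any feasible plan is feasible, as in Lemma~\ref{lem:pred}. Let $D_k\ge0$ be the conditional excess of the adopted plan. The appended step has no excess, so the tower property gives $\E[\tilde D_{k+1}\,|\,\F_k]=D_k-\|\nu_k\|_\Lambda^2$. Since $D_{k+1}\le\tilde D_{k+1}+\beta$ and $D_0=e(x_0)$,
\[
\sum_{k<M}\E\|\nu_k\|_\Lambda^2\le e(x_0)+M\beta .
\]
The cost bound follows from \eqref{eq:sum}. The difference to the LQR trajectory is the response of the stable system $(A_K,B)$ to $\nu$. For $\beta=0$, its squared norms therefore have a finite expected sum.
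\end{proof}

\section{Examples}\label{sec:ex}
The following two examples satisfy the stronger hypotheses of~\cite{Pan}. Both are treated analytically.

\subsection{Scalar dynamics}
Take the Gaussian example of~\cite{Pan}: $X_{k+1}=2X_k+U_k+W_k$ with $W_k\sim\mathcal N(0,0.01)$ and $Q=R=1$. The state and input intervals are $[-2,2]$ and $[-3,3]$, and $\sigma=1.645$. Then $P=2+\sqrt5$, $A_K=(3-\sqrt5)/2$ and $\sqrt\Gamma\approx0.108$. Let $\Xf=[-\gamma,\gamma]$ with $0<\gamma\le1$. We claim that
\[
J_\infty\le\alpha\quad\text{if and only if}\quad\gamma\ge A_K^N\sqrt\Gamma .
\]
For $|x|\le\sqrt\Gamma$, the LQR plan satisfies \eqref{eq:cc} strictly. If $\gamma\ge A_K^N\sqrt\Gamma$, it also satisfies \eqref{eq:term}, and Proposition~\ref{prop:fail}(ii) applies with $\lambda=A_K^2$. Otherwise, take $x$ slightly above $\gamma/A_K^N$. The terminal constraint on the mean is then active. The optimal corrections $\nu_i$ are small constants proportional to $A_K^{N-1-i}$. Hence $\nu_0\ne0$ and $\vm(x)<P\Gamma$, and Proposition~\ref{prop:fail}(i) applies.

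The critical value of $\gamma$ is about $0.04$ for $N=1$, and about $4\cdot10^{-12}$ for the horizon $N=25$ used in~\cite{Pan}. This is consistent with the Gaussian simulation reported there. The argument also covers the fixed-gain variant, so the constant in Theorem~\ref{thm:upper}(iii) cannot be lowered to one.

\subsection{Seven states and an arbitrarily large cost ratio}\label{sec:seven}
Take an instance from Theorem~\ref{thm:L2} with $\varepsilon=0.1$, that is, $\sigma^2=19$. We modify it using a small parameter $\eta>0$.
\begin{enumerate}
\item Add an input at the head of each of the two disturbance registers, with unit weight and constraint interval $\{0\}$.
\item Give all six register entries the weight $\eta$.
\item Add independent symmetric disturbances $\pm\eta$ to these entries.
\end{enumerate}
Now $(A,B)$ is controllable, and $Q$, $P$ and $\Sigma_W$ are positive definite. The LQR gain of the registers is still zero, because $P$ is diagonal and their inputs enter at zero rows of $A$. Using $z$ as a coordinate in place of the stored input makes all constraints boxes. For small $\gamma$ and $\eta$, Chebyshev's inequality bounds the joint violation probability under \eqref{eq:term} by $(1+\frac59)/19+o(1)<0.1$, as the terminal assumption of~\cite{Pan} requires.

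The OCP splits as in Lemma~\ref{lem:plant}. Each part is strictly convex and strictly feasible, so its solution is continuous in $\eta$. The disturbances are bounded. For fixed $p$, the value $\alpha$, both sides of the test and the excess in \eqref{eq:spend} therefore change by $o(1)$, uniformly, as $\eta\to0$. The comparisons that determine the cycles in the proof of Theorem~\ref{thm:L2} all have positive margins, so its lower bound on $J_\infty$ persists up to $o(1)$. Since $\rho$ is arbitrary, $J_\infty/\alpha$ is unbounded under the hypotheses of~\cite{Pan}, already for seven states, $N=3$ and $\varepsilon=0.1$.

\section{Conclusion and outlook}\label{sec:con}
Choosing between measured and backup initial conditions by their predicted costs does not bound the realized average cost by $\alpha$. With optimized feedback, the worst-case ratio grows linearly in $\rho$ over finite-variance disturbances and logarithmically over Gaussian ones. With a fixed gain it is at most four. A conditional comparison restores the bound without changing the OCP.

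Three questions remain open: (i) the best constant for a fixed gain, (ii) whether the Gaussian ratio stays bounded when the state dimension or the tightening factor is fixed, and (iii) the effect of inexact predictions, such as those built from estimated disturbance data. We have made no claim about the satisfaction of chance constraints in closed loop.

\end{document}
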